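# Second-order continuity of conditional mutual information and entanglement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose two quantum states have infidelity $\eta$ and one of them has conditional mutual information $I(A:C|B)=m$. We show that their conditional mutual informations differ by $\tilde O(\sqrt{\eta m}+\eta)$, with no dependence on the conditioning system. Previous bounds in terms of infidelity were of order $\sqrt\eta$, however small $m$ is. The same bound holds for the slack in every linear entropy inequality, and for squashed entanglement, entanglement of formation, and the regularized relative entropy of entanglement. For these entanglement measures and for conditional mutual information it is optimal up to a universal constant, logarithms included. The proof also gives a stable form of Ruskai's equality condition for strong subadditivity.

As an application, we show that $\tilde O(rD/\epsilon)$ copies of a rank-$r$, $D$-dimensional state suffice to decide whether any of these quantities is at most $\epsilon$ or at least $2\epsilon$. We also show that estimating the mutual information of a $d\times d$ state to $\pm\epsilon$, given that it is at most $m\gg\epsilon\log d$, has copy complexity $\tilde\Theta(d^4/\epsilon+m/\epsilon^2)$.

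> *[Strong subadditivity] is one of the most important and useful results in quantum information theory.*
>
> — Nielsen and Chuang [NC10, §11.4]

## 1 Introduction

A continuity bound says how far an entropic quantity can move when the state is perturbed. It is the standard way to turn a guarantee about a state, such as the output of a tomography algorithm, into a guarantee about the correlations in that state. For states at infidelity $\eta$, the known bounds are of order $\sqrt\eta$.

In their work on mutual information testing, Flammia and O'Donnell found a situation where one can do quadratically better. If a $d\times d$ state has squared Hellinger distance $\eta$ from the product of its marginals, then its mutual information is $O(\eta\log(d/\eta))$ [FO24, Thm. 4.1]. This saving lets their tester run on $\tilde O(1/\epsilon)$ copies in fixed dimension, although estimating mutual information to $\pm\epsilon$ takes $\Omega(1/\epsilon^2)$.

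Their proof relies on two special features. The reference state is an exact zero of the mutual information, and the mutual information is a relative entropy to that reference state. We ask whether the saving survives without either feature:

> *Up to a logarithm, is the **square root** of a correlation measure Lipschitz in the Bures distance?*

Conditional mutual information is the natural test case. A state can have tiny $I(A:C|B)$ and still be far from every state with $I(A:C|B)=0$ [ILW08, CSW12], so one cannot argue through a nearby zero. We show that the answer is nevertheless yes, and we find the optimal bound. We then use it to interpolate between the $1/\epsilon$ cost of testing and the $1/\epsilon^2$ cost of estimation.

### 1.1 Different continuity bounds, and prior work

All systems are finite-dimensional and all logarithms are natural. We write $\mathrm F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$ and measure perturbations by
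$$\eta=1-\mathrm F(\rho,\sigma)^2 .$$
This is within a constant factor of the infidelity, the squared Bures distance, and the squared Hellinger distance. The trace distance $T$ satisfies $\eta/2\le T\le\sqrt\eta$.

The Alicki–Fannes–Winter inequality [AF04, Win16] says that $H(A|B)$ changes by $O(T\ln(d/T))$, where $d=\dim A$. Winter also treats the relative entropy of entanglement and its regularization. Berta, Costa Rico, Kossmann, Lami, and Zeiss [BCKLZ26] recently found the sharp trace-distance bound for conditional entropy.

The closest work to ours is by Tan and Tan [TT26]. They bound the derivative of $H(A|B)$ along a path of purifications using the entropy variance. That variance is $O(\ln^2d)$ [DF19], which gives a continuity bound of order $\sqrt\eta\,\ln d$.

None of these bounds improves when the quantity being perturbed is small. Bounds that do improve were known in special cases. One is the theorem of [FO24] above. Another is the entanglement entropy of pure states, through the superposition inequalities of Linden, Popescu, and Smolin [LPS06] and Gour [Gou07].

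On the statistical side, Svetlichnyy [Sve26] has shown that testing for *zero* mutual information in a $d\times d$ state takes $\tilde\Theta(d^2/\epsilon)$ copies. Classically, the plug-in estimator tests conditional mutual information with near-linear dependence on $1/\epsilon$ [BGPV21]. Estimating the von Neumann entropy in dimension $D$ takes $\tilde\Theta(D^2/\epsilon+1/\epsilon^2)$ copies [Wan26, CGW26]. Estimating the four entropies in $I(A:C|B)$ separately therefore costs at least $1/\epsilon^2$, even when they almost cancel.

### 1.2 Our results

Fix an integer $d\ge2$ and define
$$L(x)=\ln\bigl(ed(1+1/x)\bigr),\qquad \Lambda(x)=xL(x),\qquad\Lambda(0)=0 .$$
For $x\le1$ we have $\Lambda(x)=\Theta(x\ln(d/x))$.

**Definition 1.1.** An *entropic form of dimension $d$* is a function of multipartite states
$$f(\rho)=\sum_jc_jH(A_j|B_j)_\rho,\qquad\sum_j|c_j|=1,$$
where for each $j$, $A_j$ and $B_j$ are disjoint sets of subsystems and $\dim A_j\le d$. We call $f$ a *slack* if $f(\rho)\ge0$ for every state $\rho$.

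After rescaling, every valid linear entropy inequality gives a slack, since the $B_j$ may be empty. The main example is
$$\tfrac12I(A:C|B)=\tfrac12H(A|B)-\tfrac12H(A|BC).$$
By symmetry between $A$ and $C$, here we may take $d=\min\{\dim A,\dim C\}$.

We write $E_{\rm sq}$, $E_F$, $E_R$, and $E_R^\infty$ for squashed entanglement, entanglement of formation, relative entropy of entanglement, and the regularization of the last.

**Theorem 1.2.** *Let $f$ be a slack of dimension $d$, or one of $E_{\rm sq},E_F,E_R,E_R^\infty$ on a bipartite system whose smaller side has dimension at most $d$. For any states $\rho,\sigma$, writing $m=\min\{f(\rho),f(\sigma)\}$,*
$$|f(\rho)-f(\sigma)|\le16\sqrt{\eta\,\Lambda(m)}+16\,\Lambda(\eta).$$

**Corollary 1.3.** *In the same setting, $\bigl|\sqrt{f(\rho)}-\sqrt{f(\sigma)}\bigr|\le8\sqrt{\Lambda(\eta)}$.*

**Remark 1.4.** For conditional mutual information and the four entanglement measures, Theorem 1.2 is tight up to a universal constant for all $d\ge2$, $\eta\le\frac1{15}$, and $m\le\frac1{15}\ln d$ (Proposition 3.1). Its right-hand side is always $O(\sqrt\eta\ln d)$, and for $m\le\eta$ it is $O(\eta\ln(d/\eta))$.

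Near an exact zero we also obtain the optimal leading constant.

**Corollary 1.5.** *If $I(A:C|B)_\sigma=0$ and $d=\min\{\dim A,\dim C\}$, then*
$$I(A:C|B)_\rho\le2\eta\ln(d/\eta)+8\eta .$$
*For every $d$ and $\eta$ there is such a pair of states with $I(A:C|B)_\rho\ge2\eta\ln(d/\eta)-2\eta$.*

With $B$ trivial this sharpens [FO24, Thm. 4.1]. It also lets one replace the larger local dimension by the smaller one inside the logarithms of [Sve26, Cor. 4.3].

Ruskai [Rus02] showed that strong subadditivity is tight exactly when $\ln\rho_{ABC}+\ln\rho_B=\ln\rho_{AB}+\ln\rho_{BC}$ on the support of $\rho$. A key step in our proof is a stable version of this condition.

**Theorem 1.6.** *Let $I=I(A:C|B)_\rho$ and $d=\min\{\dim A,\dim C\}$. Then*
$$\operatorname{tr}\Bigl[\rho\,\bigl(\ln\rho_{ABC}+\ln\rho_B-\ln\rho_{AB}-\ln\rho_{BC}\bigr)^2\Bigr]\le6\,I\ln\bigl(ed(1+2/I)\bigr).$$
*As $I\to0$, the constant $6$ may be replaced by $2+o(1)$, and $2$ is optimal.*

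In Section 4 we give two applications. In both, $D$ is the total dimension of the unknown state, $r$ is a known bound on its rank, $0<\epsilon\le1$, and algorithms succeed with probability at least $.99$.

**Theorem 1.7.** *For any $f$ as in Theorem 1.2, one can distinguish $f(\rho)\le\epsilon$ from $f(\rho)\ge2\epsilon$ using $O\bigl((rD/\epsilon)\ln(d/\epsilon)\bigr)$ copies. With single-copy measurements, $\tilde O(r^2D/\epsilon)$ copies suffice.*

**Theorem 1.8.** *Given that $I(A:C|B)_\rho\le m$, one can estimate it to $\pm\epsilon$ using*
$$O\Bigl(\frac{rD}{\epsilon}\ln\frac d\epsilon+\frac{\Lambda(m)}{\epsilon^2}\Bigr)$$
*copies, where $d=\min\{\dim A,\dim C\}$.*

*Moreover, suppose $B$ is trivial, $\dim A=\dim C=d$, the rank is unrestricted, and $C_0\,\epsilon\ln d\le m\le\frac1{15}\ln d$ for a suitable universal constant $C_0$. Then the copy complexity is $\tilde\Theta(d^4/\epsilon+m/\epsilon^2)$.*

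**Remark 1.9.** Both theorems concern copy complexity only. We make no claim about the time needed to evaluate $f$.

## 2 Basic results on entropies and entanglement measures

**Notation 2.1.** We write $H(\rho)$ for von Neumann entropy, $h$ for binary entropy, and $\mathrm S(\cdot\|\cdot)$ for relative entropy. Logarithms and inverses of positive semidefinite operators are taken on the support and are zero on the kernel. For a unit vector $\psi$, we write $\psi_A$ for its marginal on $A$. If $\psi$ purifies $\sigma$, then $f(\psi)$ means $f(\sigma)$. Random variables are set in bold.

**Fact 2.2.** *The function $\Lambda$ is increasing and concave. The function $L$ is decreasing, with $L\ge1+\ln d>1.69$. For $c\ge1$,*
$$L(x/c)\le L(x)+\ln c,\qquad\Lambda(cx)\le c\Lambda(x).$$
*For $0\le x\le1$ we have $h(x)+x\ln d\le\Lambda(x)$. Finally, for $0<c\le1$,*
$$\Lambda\bigl(c\epsilon/L(\epsilon)\bigr)\le c\,(2+\ln(1/c))\,\epsilon.\tag{1}$$

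*Proof.* The function $x\ln(1+1/x)$ has first derivative $\ln(1+1/x)-\frac1{1+x}>0$ and second derivative $-\frac1{x(1+x)^2}$. Also $h(x)\le x\ln(e/x)$. The rest is immediate from the definitions. ∎

### 2.1 Conditional entropy

For a unit vector $\psi$ on $ABE$, define
$$\xi_{A|B}(\psi)=(\ln\psi_B-\ln\psi_{AB})\,\psi ,$$
so that $\langle\psi|\xi_{A|B}(\psi)\rangle=H(A|B)_\psi$. The Schmidt decomposition gives $(\ln\psi_B)\psi=(\ln\psi_{AE})\psi$ and $(\ln\psi_{AB})\psi=(\ln\psi_E)\psi$. Hence we have the duality relations
$$H(A|E)_\psi=-H(A|B)_\psi,\qquad\xi_{A|E}(\psi)=-\xi_{A|B}(\psi).\tag{2}$$

**Definition 2.3.** For an entropic form $f$ and a purification $\psi$ of $\sigma$, let
$$\xi_f(\psi)=\sum_jc_j\,\xi_{A_j|B_j}(\psi),\qquad V_f(\sigma)=\|\xi_f(\psi)\|^2=\operatorname{tr}\Bigl[\sigma\Bigl(\sum_jc_j(\ln\sigma_{B_j}-\ln\sigma_{A_jB_j})\Bigr)^2\Bigr].$$

**Fact 2.4** (Uhlmann's theorem). *Suppose $\eta>0$, and $\psi$ purifies $\sigma$ using a large enough purifying system. Then there is a unit vector $\chi\perp\psi$ such that $\sqrt{1-\eta}\,\psi+\sqrt\eta\,\chi$ purifies $\rho$. Consequently, for every extension of $\sigma$ there is an extension of $\rho$ at the same fidelity.*

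### 2.2 Entanglement measures

Let $\rho$ be a state on $AC$.

- $E_{\rm sq}(\rho)$ is the infimum of $\frac12I(A:C|B)$ over extensions of $\rho$.
- $E_F(\rho)$ is the least average entanglement entropy of a pure-state decomposition of $\rho$.
- $E_R(\rho)$ is the minimum of $\mathrm S(\rho\|\nu)$ over separable states $\nu$.
- $E_R^\infty(\rho)=\lim_n\frac1nE_R(\rho^{\otimes n})=\inf_n\frac1nE_R(\rho^{\otimes n})$.

On pure states, all four equal the entanglement entropy, as does $\frac12I(A:C)$.

**Fact 2.5.**

1. *$E_R$ is convex, invariant under local unitaries, and nonincreasing on average under local measurements [VP98].*
2. *If one side of $\rho$ has dimension at most $d$, then $0\le E_R(\rho\otimes\tau)-E_R(\tau)\le\ln d$ for every bipartite state $\tau$.*
3. *$E_R+H$ is concave.*

Item 2 follows from monotonicity under partial trace, subadditivity, and $E_R(\rho)\le\ln d$. Item 3 holds because $E_R(\rho)+H(\rho)=\inf_\nu\operatorname{tr}[-\rho\ln\nu]$, over full-rank separable $\nu$, is an infimum of linear functions.

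## 3 Second-order continuity

The model for our argument is Glaeser's inequality [Gla63]: a nonnegative function on the real line with $G''\le K$ satisfies $(G')^2\le2KG$. Otherwise, walking downhill would lead to a negative value. On the set of density matrices this argument fails, because the walk can hit the boundary. The sphere of purifications has no boundary, so we work there.

The section is arranged as follows.

- Section 3.1 works out a one-parameter example, which gives all of our tightness claims for the continuity bounds.
- Section 3.2 bounds any entropic form by a quadratic form in the purification.
- Section 3.3 deduces a Taylor expansion and a Glaeser-type bound on the gradient.
- Section 3.4 treats $E_R$ and $E_R^\infty$, which need a different argument.
- Section 3.5 assembles the continuity results from Section 1.2.

### 3.1 A warmup: two-level entangled states

Consider
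$$\phi_\theta=\cos\theta\,|00\rangle+\frac{\sin\theta}{\sqrt{d-1}}\sum_{i=1}^{d-1}|ii\rangle .$$
We have $\langle\phi_\theta|\phi_{\theta'}\rangle=\cos(\theta-\theta')$. With $x=\sin^2\theta$, the entanglement entropy is $g(\theta)=h(x)+x\ln(d-1)$, and
$$x\ln\frac{d-1}{x}\le g(\theta)\le\Lambda(x).\tag{3}$$

**Proposition 3.1.** *For $0<\theta\le\pi/6$, with universal constants,*
$$g'(\theta)=\Theta\bigl(\sqrt x\,L(x)\bigr)=\Theta\bigl(\sqrt{\Lambda(g(\theta))}\bigr).\tag{4}$$
*For all $\eta\le\frac1{15}$ and $m\le\frac1{15}\ln d$, there are two pure states with $1-\mathrm F^2=\eta$ whose entanglement entropies are $m$ and $m+\Omega\bigl(\sqrt{\eta\Lambda(m)}+\Lambda(\eta)\bigr)$.*

*Proof.* We have $g'(\theta)=\sin2\theta\cdot\ln\frac{(d-1)(1-x)}x$. For $x\le\frac14$, the logarithm lies between $\ln\frac{3d}{8x}$ and $L(x)$. Since $d/x\ge8$, it is $\Theta(L(x))$.

By (3), $g=\Theta(xL(x))$ and $x\le g\le xL(x)$. Fact 2.2 then gives $L(x)-\ln L(x)\le L(g)\le L(x)$. So $\Lambda(g)=\Theta(xL(x)^2)$, which proves (4).

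Since $\sin^2(\pi/12)>\frac1{15}$, inequality (3) shows that there are $\theta,s\in[0,\pi/12]$ with $g(\theta)=m$ and $\sin^2s=\eta$. Take the states $\phi_\theta$ and $\phi_{\theta+s}$. Integrating (4) over $[\theta,\theta+s]$ gives $g(\theta+s)-m=\Omega(s\sqrt{\Lambda(m)})$. Integrating only over the second half of this interval, where $g\ge g(s/2)$, gives $g(\theta+s)-m=\Omega(s^2L(\eta))$. ∎

### 3.2 A quadratic upper bound for entropic forms

The next lemma applies data processing to a comparison state with the same $B$-marginal, a device also used in [BCKLZ26]. The two features that matter here are that it controls the vector $W\psi$ and that it applies to conditional entropies of either sign.

**Lemma 3.2.** *Let $f$ be an entropic form of dimension $d$, let $\psi$ be a unit vector on the system together with a purifying system, and let $\delta>0$. There is a Hermitian operator $W$ on the same space such that:*

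- *(a) $f(u)\le\langle u|W|u\rangle$ for every unit vector $u$;*
- *(b) $W\le(L(\delta)-1)\mathbb 1$;*
- *(c) $\langle\psi|W|\psi\rangle\le f(\psi)+\delta$;*
- *(d) $\|W\psi-\xi_f(\psi)\|\le\sqrt\delta$.*

*Proof.* All four properties are preserved under convex combinations, so it is enough to treat $f=\pm H(A|B)$. Let $E$ consist of everything outside $AB$. By (2), the case $-H(A|B)$ is the case $+H(A|E)$. We may therefore assume $f=H(A|B)$.

Write $\sigma=\psi_{AB}$. Let $\mu$ be the maximally mixed state on $A$, and let $\Pi$ be the projector onto $\ker\sigma_B$. Define
$$\tau_0=\frac{\sigma+\delta\,\mu\otimes\sigma_B}{1+\delta},\qquad\tau=\tau_0+\mu\otimes\Pi,\qquad W=\ln\tau_B-\ln\tau .$$
Then $\tau$ is positive definite and $\tau_B=\sigma_B+\Pi$.

For (a), data processing gives
$$\langle u|W|u\rangle-H(A|B)_u=\mathrm S(u_{AB}\|\tau)-\mathrm S(u_B\|\tau_B)\ge0 .$$
For (b), note that $\tau\ge\frac{\delta}{(1+\delta)d}\,\mathbb 1\otimes\tau_B$, and use operator monotonicity of the logarithm.

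For (c) and (d), observe that $\tau_0$ is a state with support $A\otimes\operatorname{supp}\sigma_B$, which contains the support of $\sigma$. Hence
$$W\psi-\xi_f(\psi)=(\ln\sigma-\ln\tau_0)\,\psi .$$
We analyze this vector with the Nussbaum–Szkoła distribution [NS09]. Write $\sigma=\sum_ip_i|a_i\rangle\langle a_i|$ and $\tau_0=\sum_jq_j|b_j\rangle\langle b_j|$, keeping only positive eigenvalues. Let $\boldsymbol X$ equal $p_i/q_j$ with probability $p_i|\langle a_i|b_j\rangle|^2$.

In terms of a Schmidt decomposition $\psi=\sum_i\sqrt{p_i}\,|a_i\rangle|i\rangle_E$, the coefficient of $|b_j\rangle|i\rangle_E$ in the vector above is $\sqrt{p_i}\,\langle b_j|a_i\rangle\ln(p_i/q_j)$. Therefore
$$\langle\psi|W|\psi\rangle-f(\psi)=\mathbb E[\ln\boldsymbol X],\qquad\|W\psi-\xi_f(\psi)\|^2=\mathbb E[\ln^2\boldsymbol X].$$

From $\sigma\le(1+\delta)\tau_0$ we get $\sigma^{1/2}\tau_0^{-1}\sigma^{1/2}\le(1+\delta)\mathbb 1$. Thus
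$$\mathbb E[\boldsymbol X]=\operatorname{tr}[\sigma^2\tau_0^{-1}]\le1+\delta,\qquad\text{and also}\qquad\mathbb E[1/\boldsymbol X]\le\operatorname{tr}\tau_0=1 .$$
Now (c) follows from $\ln x\le x-1$. Item (d) follows from $\ln^2x\le x+1/x-2$, which is the inequality $t^2\le2\cosh t-2$. ∎

### 3.3 The central estimates

We first show that every entropic form has a Taylor expansion whose remainder does not depend on the conditioning systems.

**Theorem 3.3.** *Let $f$ be an entropic form of dimension $d$. Let $\psi,\chi$ be orthonormal, and let $\varphi=\sqrt{1-\eta}\,\psi+\sqrt\eta\,\chi$ with $0<\eta\le1$. Then*
$$\Bigl|f(\varphi)-(1-\eta)f(\psi)-2\sqrt{\eta(1-\eta)}\,\operatorname{Re}\langle\chi|\xi_f(\psi)\rangle\Bigr|\le\Lambda(\eta)+2\eta .$$

*Proof.* Take $W$ from Lemma 3.2 with $\delta=\eta$. Applying (a), and then (c), (d), and (b) to the three resulting terms,
$$\begin{aligned}f(\varphi)&\le(1-\eta)\langle\psi|W|\psi\rangle+2\sqrt{\eta(1-\eta)}\operatorname{Re}\langle\chi|W|\psi\rangle+\eta\langle\chi|W|\chi\rangle\\&\le\bigl[(1-\eta)f(\psi)+\eta\bigr]+\bigl[2\sqrt{\eta(1-\eta)}\operatorname{Re}\langle\chi|\xi_f(\psi)\rangle+2\eta\bigr]+\bigl[\Lambda(\eta)-\eta\bigr].\end{aligned}$$
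This is the upper bound. The lower bound is the same statement for the entropic form $-f$. ∎

Next we use nonnegativity to control the first-order term.

**Theorem 3.4.** *Let $f$ be a slack of dimension $d$, and let $m=f(\sigma)$. Then $V_f(\sigma)\le3\Lambda(m)$. If $m>0$, we also have*
$$V_f(\sigma)\le m\bigl(L(m)+\ln L(m)+O(1)\bigr).\tag{5}$$

*Proof.* Let $\psi$ purify $\sigma$, and take $W$ from Lemma 3.2. Since $f(u)\ge0$ for every $u$, property (a) forces $W\ge0$. Together with (b), this gives $W^2\le(L(\delta)-1)W$. So (c) and (d) imply, for every $\delta>0$,
$$\sqrt{V_f(\sigma)}\le\|W\psi\|+\sqrt\delta\le\sqrt{(L(\delta)-1)(m+\delta)}+\sqrt\delta .\tag{6}$$
If $m=0$, let $\delta\to0$. Otherwise write $L=L(m)$. Taking $\delta=m$ and using Cauchy–Schwarz,
$$V_f(\sigma)\le m\bigl(\sqrt2\sqrt{L-1}+1\bigr)^2\le3mL .$$
For (5), take $\delta=m/L$. Then $L(\delta)\le L+\ln L$, and (6) becomes
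$$V_f(\sigma)\le m\Bigl(\sqrt{(L+\ln L)(1+1/L)}+1/\sqrt L\Bigr)^2=m\bigl(L+\ln L+O(1)\bigr).\qquad∎$$

**Remark 3.5.** For conditional mutual information, the inequality $W\ge0$ is the operator form of weak monotonicity due to Lin, Kim, and Hsieh [LKH23].

**Remark 3.6.** Nonnegativity is essential. Erase Bob's half of a Bell pair with probability $\frac12-t$. The resulting state has $H(A|B)=-2t\ln2$, yet its infidelity with the $t=0$ state is $O(t^2)$. So the bound in Theorem 1.2 is false for $|H(A|B)|$.

### 3.4 The regularized relative entropy of entanglement

The definition of $E_R^\infty$ involves $n$ copies of the state, and the fidelity between $\rho^{\otimes n}$ and $\sigma^{\otimes n}$ tends to zero. We will therefore change one copy at a time. This calls for a bound that holds in the presence of an arbitrary bystander state $\tau$.

The first step combines the flag-qubit idea from [LPS06] with the argument that $E_R$ cannot be locked [HHHO05].

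**Lemma 3.7.** *Suppose $\min\{\dim A,\dim C\}\le d$, and let $\psi,\chi$ be orthonormal vectors on $ACE$. Let $\rho_t$ be the $AC$-marginal of $\psi_t=\cos t\,\psi+\sin t\,\chi$. For any bipartite state $\tau$, the function $G(t)=E_R(\rho_t\otimes\tau)-E_R(\tau)$ is nonnegative and satisfies*
$$G(t+s)+G(t-s)\le2G(t)+2\Lambda(s^2)\qquad\text{for all real }s,t.\tag{7}$$

*Proof.* By Fact 2.5, $0\le G\le\ln d$. Give the holder of $A$ an extra qubit $Q$, and define
$$\Psi=\cos s\;\psi_t\otimes|0\rangle_Q+\sin s\;\psi_{t+\pi/2}\otimes|1\rangle_Q,\qquad\Gamma=\Psi_{QAC}\otimes\tau .$$
We have $\psi_{t\pm s}=\cos s\,\psi_t\pm\sin s\,\psi_{t+\pi/2}$. So measuring $Q$ in the basis $|\pm\rangle$ turns $\Gamma$ into $\rho_{t\pm s}\otimes\tau$, each with probability $\frac12$. This is a local measurement, and hence
$$\tfrac12G(t+s)+\tfrac12G(t-s)\le E_R(\Gamma)-E_R(\tau).\tag{8}$$

Now let $\bar\Gamma=\frac12(\Gamma+Z_Q\Gamma Z_Q)$ be the state in which $Q$ has been dephased. Concavity of $E_R+H$ and local unitary invariance give
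$$E_R(\Gamma)\le E_R(\bar\Gamma)+H(\bar\Gamma)-H(\Gamma)\le E_R(\bar\Gamma)+h(\sin^2s).\tag{9}$$
To justify the last step, implement the dephasing by a CNOT from $Q$ onto a fresh qubit. That qubit ends with entropy $h(\sin^2s)$, and the Araki–Lieb inequality applies.

Finally, $\bar\Gamma$ is a flagged mixture of $\rho_t\otimes\tau$ and $\rho_{t+\pi/2}\otimes\tau$, with weights $\cos^2s$ and $\sin^2s$. By convexity,
$$E_R(\bar\Gamma)-E_R(\tau)\le G(t)+\sin^2s\cdot\ln d.\tag{10}$$
Combine (8), (9), and (10), and use $h(\sin^2s)+\sin^2s\cdot\ln d\le\Lambda(s^2)$. ∎

The second step is a discrete form of Glaeser's inequality.

**Lemma 3.8.** *Let $G:\mathbb R\to[0,\infty)$ satisfy (7). Let $s>0$, and let $w=2^ks$ for an integer $k\ge0$. Then*
$$G(s)\le(1+s/w)\,G(0)+\kappa,\qquad\text{where }\kappa=3sw\,L(w^2)+2\Lambda(s^2).$$

*Proof.* For $x>0$, let $b(x)=(G(0)-G(-x))/x$. Applying (7) at the point $-x$ with step $x$ gives
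$$b(x)\le b(2x)+xL(x^2).$$
Sum this over $x=w/2^i$ for $1\le i\le k$. Nonnegativity gives $b(w)\le G(0)/w$, so
$$b(s)\le\frac{G(0)}w+\sum_{i\ge1}\frac w{2^i}\bigl(L(w^2)+i\ln4\bigr)\le\frac{G(0)}w+3wL(w^2).$$
The last step uses $2\ln4\le2L(w^2)$. Finally, (7) at the point $0$ says that $G(s)\le G(0)+s\,b(s)+2\Lambda(s^2)$. ∎

Lemma 3.8 loses a factor $1+s/w$, and this loss must not compound over the $n$ copies. We avoid that by reading the loss as an erasure probability, as in the erasure-channel comparisons of Polyanskiy and Wu [PW17].

**Proposition 3.9.** *Let $f$ be $E_R$ or $E_R^\infty$, let $\rho\ne\sigma$, and let $s=\arccos\mathrm F(\rho,\sigma)$. With $w$ and $\kappa$ as in Lemma 3.8,*
$$f(\rho)\le(1+s/w)f(\sigma)+\kappa .$$

*Proof.* By Fact 2.4, we can choose $\psi,\chi$ in Lemma 3.7 so that $\rho_0=\sigma$ and $\rho_s=\rho$. Put $p=1/(1+s/w)$. The conclusion of Lemma 3.8 rearranges to
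$$p\,E_R(\rho\otimes\tau)+(1-p)\,E_R(\tau)\le E_R(\sigma\otimes\tau)+p\kappa\qquad\text{for every }\tau.\tag{11}$$
Taking $\tau$ trivial proves the claim for $E_R$.

For $E_R^\infty$, start from $\sigma^{\otimes n}$ and go through the copies in order. Replace each copy by $\rho$ with probability $p$, and delete it otherwise. By (11), each step raises the expected value of $E_R$ by at most $p\kappa$. The final state is $\rho^{\otimes\boldsymbol N}$ with $\boldsymbol N\sim\mathrm{Binomial}(n,p)$. Therefore
$$np\,E_R^\infty(\rho)\le\mathbb E\bigl[E_R(\rho^{\otimes\boldsymbol N})\bigr]\le E_R(\sigma^{\otimes n})+np\kappa .$$
Divide by $np$ and let $n\to\infty$. ∎

### 3.5 Conclusions from the central estimates

*Proof of Theorem 1.2.* We may assume $\eta>0$ and, by symmetry, $m=f(\sigma)\le f(\rho)$.

*Slacks.* Fact 2.4, Theorem 3.3, Cauchy–Schwarz, and Theorem 3.4 show that any two states satisfy
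$$f(\rho)\le f(\sigma)+2\sqrt{3\eta\,\Lambda(f(\sigma))}+\Lambda(\eta)+2\eta.\tag{12}$$
This suffices, since $\eta\le\Lambda(\eta)$.

*Squashed entanglement.* Given an extension of $\sigma$, Fact 2.4 provides an extension of $\rho$ at the same fidelity. Apply (12) to $\frac12I(A:C|B)$ on these two extensions. Its right-hand side is continuous and increasing in $f(\sigma)$, so taking the infimum gives (12) for $E_{\rm sq}$.

*Entanglement of formation.* Let $\sigma=\sum_xp_x|v_x\rangle\langle v_x|$ be an optimal decomposition. Purify $\sigma$ as $\sum_x\sqrt{p_x}\,|v_x\rangle|x\rangle_B$, padding with zero terms so that $B$ is large enough. Take the matching purification of $\rho$ from Fact 2.4, and dephase $B$ in both.

By monotonicity, the two resulting states have fidelity exactly $\mathrm F(\rho,\sigma)$. On the first, $\frac12I(A:C|B)$ equals $E_F(\sigma)$. On the second, it is the average entanglement entropy of a pure-state decomposition of $\rho$, and so is at least $E_F(\rho)$. Thus (12) holds for $E_F$.

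*Relative entropy of entanglement and its regularization.* Let $x=m/L(m)$, with $x=0$ if $m=0$. Since $x\le m$, we have $m\le\Lambda(x)$. We apply Proposition 3.9 in one of two ways.

- If $x\le s^2$, take $w=s$. Then $f(\rho)-m\le m+5\Lambda(s^2)\le6\Lambda(s^2)$.
- If $x>s^2$, take $w=2^ks$ with $\sqrt x\le w<2\sqrt x$. Then $sm/w\le s\sqrt{\Lambda(m)}$, and $L(w^2)\le L(m)+\ln L(m)\le\frac32L(m)$. Hence $f(\rho)-m\le10s\sqrt{\Lambda(m)}+2\Lambda(s^2)$.

Since $s\le\frac\pi2\sin s=\frac\pi2\sqrt\eta$, both bounds are at most $16\sqrt{\eta\Lambda(m)}+16\Lambda(\eta)$. ∎

*Proof of Corollary 1.3.* If $m\ge\eta$, then $\eta\Lambda(m)\le m\Lambda(\eta)$. If $m<\eta$, then $\eta\Lambda(m)\le\Lambda(\eta)^2$. In either case,
$$\max\{f(\rho),f(\sigma)\}\le m+16\sqrt{m\Lambda(\eta)}+32\Lambda(\eta)\le\bigl(\sqrt m+8\sqrt{\Lambda(\eta)}\bigr)^2.\qquad∎$$

*Proof of Corollary 1.5.* By (12),
$$I(A:C|B)_\rho\le2\Lambda(\eta)+4\eta\le2\eta\ln(d/\eta)+(6+2\ln2)\eta .$$
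For the lower bound, let $B$ be trivial, and take $\sigma=\phi_0$ and $\rho=\phi_\theta$ with $\sin^2\theta=\eta$. Then use (3) and $d-1\ge d/2$. ∎

*Proof of Theorem 1.6.* The left-hand side equals $4V_f(\rho)$ for $f=\frac12I(A:C|B)$, so both upper bounds follow from Theorem 3.4.

For optimality, take $\rho=\phi_\theta$ with $B$ trivial, and let $x=\sin^2\theta\to0$. The left-hand side is at least $4x\ln^2\frac{d-1}x=(4-o(1))\,xL(x)^2$. On the other hand, (3) gives $I\cdot L(I/2)=2g\,L(g)\le2xL(x)^2$. ∎

## 4 Testing and estimating small correlations

We now turn to the statistical consequences. For testing, any tomography algorithm with an infidelity guarantee will do. For estimation we also use the fact that the tomography error points in a random direction.

### 4.1 Tolerant testing

*Proof of Theorem 1.7.* Let $\eta_0=c\epsilon/L(\epsilon)$ for a small universal constant $c$. Use tomography to obtain a state $\hat{\boldsymbol\rho}$ with $1-\mathrm F(\rho,\hat{\boldsymbol\rho})^2\le\eta_0$. This takes $O(rD/\eta_0)$ copies with collective measurements [PSTW25, Thm. 1.3], and $\tilde O(r^2D/\eta_0)$ copies with single-copy measurements [FO24]. Answer "$f(\rho)\le\epsilon$" exactly when $f(\hat{\boldsymbol\rho})\le\frac32\epsilon$.

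Suppose the tomography succeeds but the answer is wrong. Then $f(\rho)$ and $f(\hat{\boldsymbol\rho})$ differ by at least $\epsilon/2$, and the smaller of them is at most $\frac32\epsilon$. But Theorem 1.2 and (1) bound their difference by
$$16\sqrt{3c/2}\;\epsilon+16c\,(2+\ln(1/c))\,\epsilon .$$
For small $c$ this is less than $\epsilon/2$, a contradiction. ∎

### 4.2 A plug-in estimator

We use the random purification channel of Tang, Wright, and Zhandry.

**Theorem 4.1** ([TWZ25]; see [PSTW25, Thm. 1.1]). *For all $n,r,D$, there is a channel that maps $\rho^{\otimes n}$, for any state $\rho$ on $\mathbb C^D$ of rank at most $r$, to $\mathbb E\bigl[|\boldsymbol\psi\rangle\langle\boldsymbol\psi|^{\otimes n}\bigr]$. Here $\boldsymbol\psi\in\mathbb C^D\otimes\mathbb C^r$ is a uniformly random purification of $\rho$.*

After this channel we apply Hayashi's measurement [Hay98]. On $n$ copies of $\psi$, it returns a unit vector $\boldsymbol v$ whose density with respect to the uniform measure is proportional to $|\langle v|\psi\rangle|^{2n}$. Our estimate is $f(\boldsymbol v)$. This tomography algorithm is from [PSTW25], and Chen and Wang [CW26] have used it to estimate Rényi entropies.

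**Theorem 4.2.** *For every slack $f$ of dimension $d$,*
$$\mathbb E\,\bigl|f(\boldsymbol v)-f(\rho)\bigr|\le\sqrt{\frac{6\Lambda(f(\rho))}n}+3\Lambda\Bigl(\frac{rD}n\Bigr).$$

*Proof.* Condition on the purification $\psi$. Let $K=rD$, which we may assume is at least $2$. Up to a phase,
$$\boldsymbol v=\sqrt{1-\boldsymbol\eta}\,\psi+\sqrt{\boldsymbol\eta}\,\boldsymbol\chi .$$
Under the uniform measure, $\boldsymbol\eta$ has density proportional to $\eta^{K-2}$, and $\boldsymbol\chi$ is an independent uniformly random unit vector in $\psi^\perp$. Hayashi's density multiplies this law by $(1-\eta)^n$. So $\boldsymbol\chi$ remains uniform and independent of $\boldsymbol\eta$, while $\boldsymbol\eta\sim\mathrm{Beta}(K-1,n+1)$. In particular,
$$\mathbb E[\boldsymbol\eta]\le\frac{K-1}n,\qquad\mathbb E\bigl[(\operatorname{Re}\langle\boldsymbol\chi|\xi_f(\psi)\rangle)^2\bigr]\le\frac{V_f(\rho)}{2(K-1)} .$$

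Since $f(\rho)+2\le\ln d+2\le2L(\boldsymbol\eta)$, Theorem 3.3 gives
$$|f(\boldsymbol v)-f(\rho)|\le2\sqrt{\boldsymbol\eta}\,\bigl|\operatorname{Re}\langle\boldsymbol\chi|\xi_f(\psi)\rangle\bigr|+3\Lambda(\boldsymbol\eta).$$
By Cauchy–Schwarz, the first term has expectation at most $\sqrt{2V_f(\rho)/n}$, and Theorem 3.4 bounds $V_f(\rho)$. By Jensen's inequality, the second term has expectation at most $3\Lambda(K/n)$. ∎

The upper bound in Theorem 1.8 now follows from Markov's inequality and (1).

### 4.3 A matching lower bound for mutual information

We need the following consequence of Wang's lower bound for entropy estimation.

**Theorem 4.3** ([Wan26, Thm. 5.3]). *There is a universal constant $\epsilon_0>0$ such that, for all large $D$, estimating the entropy of a $D$-dimensional state to $\pm\epsilon_0$ with probability $2/3$ requires $D^2/\operatorname{polylog}(D)$ copies.*

*Proof of the lower bound in Theorem 1.8.* Let $C_0=\max\{9,8/\epsilon_0\}$. Suppose an algorithm uses $n$ copies and estimates $I(A:C)$ to $\pm\epsilon$ whenever $I(A:C)\le m$.

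We first show that $n=\Omega(\Lambda(m)/\epsilon^2)$. Since $6\epsilon\le m\le\frac1{15}\ln d$, there are $\theta_1<\theta_2\le\pi/12$ with
$$2g(\theta_2)=m,\qquad2g(\theta_1)=m-3\epsilon\ge m/2 .$$
By (4), $\theta_2-\theta_1=O(\epsilon/\sqrt{\Lambda(m)})$. The algorithm distinguishes $\phi_{\theta_1}^{\otimes n}$ from $\phi_{\theta_2}^{\otimes n}$. Their trace distance is
$$\sqrt{1-\cos^{2n}(\theta_2-\theta_1)}\le\sqrt n\,(\theta_2-\theta_1),$$
so the claim follows. In particular $n=\Omega(1/\epsilon)$, and for the remaining term we may assume that $d$ is large.

Let $k=d-1$, and let $\tau$ be an unknown state on $\mathbb C^k\otimes\mathbb C^k$. We will use the algorithm to estimate $H(\tau)$. Set $\gamma=4\epsilon/\epsilon_0$, so that $2\gamma\ln d\le m$ and hence $\gamma<1$. Let $\mu$ be maximally mixed on $\mathbb C^k$, and let $|\bot\rangle\in\mathbb C^d$ be orthogonal to $\mathbb C^k$. Define the diluted state
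$$\rho[\tau]=(1-\gamma)\,\mu\otimes|\bot\rangle\langle\bot|+\gamma\,\tau .$$
Its two parts have orthogonal supports on $C$, so
$$I(A:C)_{\rho[\tau]}=H\bigl((1-\gamma)\mu+\gamma\tau_A\bigr)-(1-\gamma)\ln k-\gamma H(A|C)_\tau .\tag{13}$$
This is at most $2\gamma\ln k\le m$, so the promise holds for every $\tau$.

Let $\tau'$ be $\tau$ with its $C$ register replaced by a fixed pure state in $\mathbb C^k$. By (13),
$$I(A:C)_{\rho[\tau]}-I(A:C)_{\rho[\tau']}=\gamma\,I(A:C)_\tau .$$
Two runs of the algorithm therefore estimate $I(A:C)_\tau$ to within $2\epsilon/\gamma=\epsilon_0/2$. Preparing their inputs uses $2\gamma n$ copies of $\tau$ in expectation. We abort if more than $200\gamma n$ are needed, which happens with probability at most $.01$.

By Theorem 4.2, a further $\tilde O(k^2)$ copies suffice to estimate each of $H(\tau_A)$ and $H(\tau_C)$ to $\pm\epsilon_0/4$. Altogether we obtain
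$$H(\tau)=H(\tau_A)+H(\tau_C)-I(A:C)_\tau$$
to $\pm\epsilon_0$, with probability at least $.95$. Theorem 4.3 with $D=k^2$ now gives
$$200\gamma n+\tilde O(k^2)\ge k^4/\operatorname{polylog}(k).$$
Hence $n\ge d^4/(\epsilon\operatorname{polylog}d)$. ∎

## 5 Open Problems

The main measure missing from Theorem 1.2 is the entanglement cost, which is the regularization of $E_F$. The argument of Section 3.4 breaks down at (9), because dephasing a single qubit can lower $E_F$ by much more than that qubit's entropy [HHHO05]. Does the theorem hold for entanglement cost anyway?

Our lower bound in Theorem 1.8 needs $m\ge C_0\epsilon\ln d$, so it does not quite cover the "$\epsilon$ versus $2\epsilon$" problem of Theorem 1.7. For mutual information, testing for an exact zero costs only $\tilde\Theta(d^2/\epsilon)$ [Sve26]. It would be interesting to know how the cost grows from $d^2$ as the test is made more tolerant.

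Finally, we found the optimal leading constants in Corollary 1.5 and Theorem 1.6, but not the exact modulus of continuity for given $d$, $m$, and $\eta$. Are the states $\phi_\theta$ exactly extremal for conditional mutual information when $m$ and $\eta$ are small?
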